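# Informed Fingerprinting Capacities for Catching $k$ out of $c$ Colluders

Claude

*Autonomous unpublished manuscript*

## Abstract

Laarhoven computed the capacities of bias-based binary fingerprinting codes when the distributor knows the coalition size $c$ and the colluder-symmetric, memoryless attack. We determine how much shorter codes can be if arbitrary encoders are allowed and only $k$ colluders must be caught, with a fixed error probability $\varepsilon$ and $n\to\infty$ users. For every such attack and every $k\le c$, we give a single-letter formula for the optimal length that is correct up to a factor depending only on $\varepsilon$.

For $k=1$, which is Laarhoven's winning condition, the length drops from order $c\ln n$ to $\sqrt c\,\ln n$ against majority voting, and from $c^2\ln n$ to $c\ln n$ against the interleaving attack. Simple decoders attain these orders. For $1\ll k\ll c$ we also find the leading constants for five standard attacks, up to a factor $1-\varepsilon$. In group testing terms, finding $k$ of $c$ defectives with non-adaptive tests of threshold $\nu\le c/2$ takes $\Theta((k+\sqrt{k\nu})\ln n)$ tests, again for fixed $\varepsilon$ and $n\to\infty$.

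## 1 Introduction

A distributor who gives every user a differently marked copy of a work can trace a leaked copy to its owner. Several users can frustrate this by mixing their copies. Fingerprinting codes are designed so that even a mixed copy points to some of its makers.

Laarhoven [12] asked how much it helps to know the mixing strategy, and tabulated the code lengths for five common attacks. His distributor wins by naming one colluder. His encoders, however, treat all users alike, so every colluder leaves about the same evidence. We ask how far the table can be improved by concentrating the evidence on a few colluders, and answer this for every symmetric attack.

### 1.1 Model

There are $n$ users, and the coalition $\mathcal C$ is a uniformly random set of $c$ of them. The distributor knows $c$ and the attack. This is the *fully informed* setting of [12].

**Encoder.** The distributor gives each user $j$ a word $(X_{j,1},\dots,X_{j,\ell})\in\{0,1\}^\ell$, possibly using secret randomness. A *bias-based* encoder draws independent biases $P_i$ and then draws all symbols independently with $\mathbb P(X_{j,i}=1)=P_i$. Unlike [12], we allow any encoder.

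**Collusion channel.** An attack is a vector $\boldsymbol\theta\in[0,1]^{c+1}$ obeying the marking assumption [4]: $\theta_0=0$ and $\theta_c=1$. If the coalition holds $Z_i$ ones in position $i$, it outputs $Y_i=1$ with probability $\theta_{Z_i}$, independently over positions. We call $Z_i$ the *tally*.

**Decoder.** From $\boldsymbol Y$ and the code, the distributor computes a set of accused users. He wins if this set has at least $k$ members and all are colluders. A decoder is *simple* if its verdict on a user does not depend on the words of other users.

### 1.2 Related work

**Fingerprinting capacities.** Against arbitrary attacks, Tardos [18] showed that length of order $c^2\ln n$ suffices. The capacity game was developed by Moulin [15], Amiri and Tardos [3], and Huang and Moulin [11]. The informed capacities are due to Laarhoven [12]. His later papers [13, 14] require the whole coalition to be found.

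According to [11, Theorem 1], catching one and catching all colluders have the same capacity under symmetric attacks when the error must vanish as $n\to\infty$. We neither use nor contradict this statement, since our error probability is fixed.

**Group testing.** Classical group testing is the all-1 attack, for which Sebő [17] found the length $c\log_2n$. More general test functions have been studied with the aim of recovering all defectives [7, 10].

For classical tests, finding one defective with zero error still takes order $c\ln n$ tests [2, 8]. With constant error, Bshouty and Haddad-Zaknoon [5] showed that finding $k$ defectives takes $\Theta(k\log(n/c))$ non-adaptive tests. Our all-1 results are therefore essentially known. Their lower bound counts test outcomes, so it cannot exceed $k\log_2 n$ for any attack.

**Techniques.** Our encoder combines random subsampling of users, as in [5], with groups held fixed over many positions, like the reference groups of Chan et al. [6]. Our decoder applies a threshold to every subset of a tuple, a standard device; see [16]. The converse adapts the wringing technique of Dueck [9] and Ahlswede [1].

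### 1.3 Contributions

Let $X_1,\dots,X_c$ be the colluders' symbols in one position. Take them independent, the first $N$ with bias $r$ and the others with bias $p$, and put

$$I_N(p,r)=I(X_1,\dots,X_N;Y\mid X_{N+1},\dots,X_c),\qquad \Lambda_k(\boldsymbol\theta)=\max_{(p,r)\in[0,\frac12]^2\cup[\frac12,1]^2}I_k(p,r).$$

Information is measured in nats. We show that, for fixed error and $n\to\infty$, the optimal length is of order $k\ln n/\Lambda_k(\boldsymbol\theta)$, uniformly in $c$, $k$ and $\boldsymbol\theta$. At one end of the range, $\Lambda_c/c$ is the joint capacity of [12]. Table 1 shows what happens for smaller $k$.

| Attack | Simple, from [12] | Joint, from [12] | $k=1$ | Any $k$ | $1\ll k\ll c$ |
|---|---|---|---|---|---|
| Interleaving | $2c^2$ | $2c^2$ | $\Theta(c)$ | $\Theta(ck)$ | $1.72\,ck$ |
| All-1 | $2.08c$ | $1.44c$ | $\Theta(1)$ | $\Theta(k)$ | $1.44\,k$ |
| Majority voting | $3.14c$ | $1.44c$ | $\Theta(\sqrt c)$ | $\Theta(\sqrt{ck})$ | $1.39\sqrt{ck}$ |
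| Minority voting | $2.08c$ | $1.44c$ | $\Theta(1)$ | $\Theta(k)$ | $1.44\,k$ |
| Coin-flip | $8.33c$ | $4.48c$ | $\Theta(1)$ | $\Theta(k)$ | $4.48\,k$ |

*Table 1: Values of $\ell/\ln n$ in the fully informed setting. The last three columns are optimal over all encoders and decoders for fixed error $\varepsilon$. The constants in the last column are optimal up to a factor $1-\varepsilon$.*

**Lower bounds for arbitrary encoders.** The main difficulty is that the decoder chooses which $k$ colluders to name after seeing the output. We bound the information about every possible choice by a single function of the tally.

**Matching schemes.** Our encoder gives informative words to a fraction of order $k/c$ of the users. The other words change so rarely that the decoder can guess their combined effect at negligible cost.

### 1.4 Outline

Section 2 fixes the games and the notation. Section 3 states the main theorems and proves the lower bounds on the length. Section 4 gives the matching schemes, and Section 5 discusses limitations and open problems.

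## 2 Different games

### 2.1 Catching $k$ colluders

Fix $1\le k\le c$, $\boldsymbol\theta$ and $\varepsilon\in(0,1)$. Let $\ell(n)$ be the least length at which the distributor can win with probability at least $1-\varepsilon$, and put

$$L_{k,\varepsilon}(\boldsymbol\theta)=\limsup_{n\to\infty}\frac{\ell(n)}{\ln n}.$$

The capacity of the game is $1/L_{k,\varepsilon}$. Our lower bounds also hold for the lower limit. Limits in $c$ and $k$ are always taken after the limit in $n$.

### 2.2 Common collusion channels

We list $\theta_z$ for $0<z<c$, taking $c$ odd for the two voting attacks.

1. **Interleaving:** $z/c$.
2. **Threshold $\nu$**, for $1\le\nu\le c$: $\mathbf 1\{z\ge\nu\}$. The **all-1 attack** has $\nu=1$, and **majority voting** has $\nu=(c+1)/2$.
3. **Minority voting:** $\mathbf 1\{z<c/2\}$.
4. **Coin-flip:** $1/2$.
5. **Sine attack:** $\sin^2(\pi z/2c)$.

### 2.3 Standard estimates

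The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise. We write $h$ for binary entropy, and $\varphi,\Phi$ for the standard normal density and distribution function.

For Bernoulli laws with parameters $\alpha$ and $q$, let $d(\alpha\|q)$ be the relative entropy, and put

$$\chi^2(\alpha\|q)=\frac{(\alpha-q)^2}{q(1-q)},\qquad \operatorname{hel}(\alpha,q)=(\sqrt\alpha-\sqrt q)^2+(\sqrt{1-\alpha}-\sqrt{1-q})^2 .$$

Then $\operatorname{hel}\le d\le\chi^2$, the function $\operatorname{hel}$ is convex, and $\sqrt{\operatorname{hel}}$ is a metric. If both likelihood ratios $\alpha/q$ and $(1-\alpha)/(1-q)$ are at most $K$, then $\chi^2\le(1+\sqrt K)^2\operatorname{hel}$. For any law of the tally,

$$I(Z;Y)=\min_q\mathbb E\,d(\theta_Z\|q).\tag{1}$$

**Lemma 1.** *Let $S$ be a sum of independent bits, with mean $\mu$ and variance $v$, and let $\lambda>0$. The following hold with constants depending only on $\lambda$.*

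*(a) If $\sigma\ge\max\{1,\sqrt v\}$, then $\mathbb E e^{\lambda|S-\mu|/\sigma}\lesssim1$.*

*(b) If $\sigma=\sqrt{1+v}$, then $\mathbb P(S=z)\lesssim\sigma^{-1}e^{-\lambda|z-\mu|/\sigma}$.*

*(c) If $S\sim\mathrm{Bin}(N,r)$, $r\le\frac12$ and $\mu\ge1/\lambda$, then $\mathbb P(S=z)\gtrsim\mu^{-1/2}$ for all $z\in\{0,\dots,N\}$ with $|z-\mu|\le\lambda\sqrt\mu$.*

*Proof.* Part (a) follows from $\mathbb Ee^{x(S-\mu)}\le\exp(vx^2e^{|x|}/2)$ with $x=\pm\lambda/\sigma$.

Fourier inversion and $|\mathbb Ee^{\mathrm iyS}|\le e^{-v(1-\cos y)}$ give $\max_z\mathbb P(S=z)\lesssim(1+v)^{-1/2}$. Tilting by $e^{xS}$ keeps the bits independent and leaves variance at least $e^{-|x|}v$. Apply the last bound to the tilted law, with $x=\pm\lambda/\sigma$, and use (a) to get (b).

For (c), write $\mathbb P(S=z)=e^{-Nd(z/N\|r)}\,\mathbb P(\mathrm{Bin}(N,z/N)=z)$. Since $d\le\chi^2$, the first factor is at least $e^{-2\lambda^2}$. The second is the largest mass of a law with variance at most $z$. By Chebyshev's inequality it is $\gtrsim(1+z)^{-1/2}\gtrsim\mu^{-1/2}$. ∎

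## 3 Capacities

Our main results are as follows.

**Theorem 1.** *For all $1\le k\le c$, all attacks $\boldsymbol\theta$ and all $\varepsilon\in(0,1)$,*

$$(1-\varepsilon)\frac{k}{\Lambda_k(\boldsymbol\theta)}\ \lesssim\ L_{k,\varepsilon}(\boldsymbol\theta)\ \lesssim\ \ln\Big(\frac2\varepsilon\Big)\frac{k}{\Lambda_k(\boldsymbol\theta)} .$$

*For $k=1$ the upper bound holds with a simple decoder.*

**Corollary 1.** *For fixed $\varepsilon$ and all $k\le c$, the order of $L_{k,\varepsilon}$ is as in Table 1. For threshold $\nu$ it is $k+\sqrt{k\min\{\nu,c+1-\nu\}}$. For the sine attack it is at least $c^2$.*

Define
$$\kappa=\int_{-\infty}^\infty h(\Phi(x))\,dx\approx1.806,\qquad \beta=\sup_{\lambda>0}\ \mathbb E_{Z\sim\mathrm{Poisson}(\lambda)}\Big[Z\ln\frac Z\lambda\Big]\approx0.580 .$$

**Theorem 2.** *Fix $\varepsilon\in(0,1)$, and let $k\to\infty$ with $k/c\to0$. Then*

$$(1-\varepsilon-o(1))L^*\le L_{k,\varepsilon}\le(1+o(1))L^*,$$

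*where*

$$L^*=\begin{cases}ck/\beta&\text{for the interleaving attack,}\\ k/\ln2&\text{for the all-1 attack and minority voting,}\\ \sqrt{2\pi ck}/\kappa&\text{for majority voting,}\\ k/\ln(5/4)&\text{for the coin-flip attack.}\end{cases}$$

The rest of this section derives lower bounds on the length. The proofs are completed in Section 4.

### 3.1 Arbitrary encoders

Let $X_1,\dots,X_c$ be independent with biases $\boldsymbol\pi=(\pi_1,\dots,\pi_c)$. For $D\subseteq\{1,\dots,c\}$, with complement $\bar D$, put

$$\Psi_D(\boldsymbol\pi)=I(X_D;Y\mid X_{\bar D}),\qquad \Psi_k=\sup\ \mathbb E\max_{|D|=k}\Psi_D(\boldsymbol\pi).$$

The supremum is over all laws under which $\pi_1,\dots,\pi_c$ are i.i.d.

**Proposition 1.** $L_{k,\varepsilon}\ge(1-\varepsilon)k/\Psi_k$.

*Proof.* By averaging, fix the distributor's randomness so that he still wins with probability at least $1-\varepsilon$. Draw the colluders $U=(U_1,\dots,U_c)$ independently and uniformly. They are distinct except with probability at most $c^2/n$.

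If they are distinct and the distributor wins, let $\mathsf D$ be the set of indices $j$ for which $U_j$ is among the $k$ smallest accused users. Otherwise let $\mathsf D=\emptyset$. Thus $\mathbb E|\mathsf D|\ge(1-\varepsilon-o(1))k$.

Let $W_i=(X_{U_1,i},\dots,X_{U_c,i},Y_i)$ and fix $\zeta>0$. Starting from $T=\emptyset$, add a position $i$ to $T$ whenever $I(W_i;\mathsf D\mid W_T)>\zeta$. Since $H(\mathsf D)\le c\ln2$, the process stops with $|T|\le c/\zeta$, and then

$$I(W_i;\mathsf D\mid W_T)\le\zeta\quad\text{for all }i.\tag{2}$$

Put $K=(\mathsf D,U_{\bar{\mathsf D}},W_T)$. Below, $O(1)$ depends only on $c$ and $\zeta$. We have $H(K)\le(c-\mathbb E|\mathsf D|)\ln n+O(1)$ and $H(U\mid K,\boldsymbol Y)\le\ln k!$. We also have $H(\boldsymbol Y\mid U,K)\ge H(\boldsymbol Y\mid U)-O(1)$, because $H(K\mid U)=O(1)$. Therefore

$$\mathbb E|\mathsf D|\ln n-O(1)\le I(U;\boldsymbol Y\mid K)\le\sum_{i\notin T}\big[H(Y_i\mid K)-\mathbb Eh(\theta_{Z_i})\big]+O(1).\tag{3}$$

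Fix $i\notin T$. Let $Q$ be the law of $W_i$ given $W_T$, and $Q'$ its law given $(W_T,\mathsf D)$. Write $f_D(Q)=H_Q(Y\mid X_{\bar D})$. These finitely many functions are uniformly continuous on the laws on $\{0,1\}^{c+1}$. By (2) and Pinsker's inequality,

$$H(Y_i\mid K)\le\mathbb Ef_{\mathsf D}(Q')\le\mathbb Ef_{\mathsf D}(Q)+\delta(\zeta),$$

where $\delta(\zeta)$ depends only on $c$ and $\zeta$, and tends to $0$ with $\zeta$.

Under $Q$, the output follows the channel $\boldsymbol\theta$, and the colluders' symbols are independent with biases

$$\pi_j=\mathbb P\big(X_{U_j,i}=1\ \big|\ (X_{U_j,i'})_{i'\in T}\big).$$

These biases are i.i.d. Hence the $i$th term of (3) is at most $\mathbb E\Psi_{\mathsf D}(\boldsymbol\pi)+\delta(\zeta)\le\Psi_k+\delta(\zeta)$. Let $n\to\infty$ and then $\zeta\to0$. ∎

If the biases are i.i.d., so are the symbols. Since

$$\mathbb E\max_D\Psi_D(\boldsymbol\pi)\le I(X_1,\dots,X_c;Y\mid\boldsymbol\pi)\le I(X_1,\dots,X_c;Y),$$

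we obtain

$$\Psi_k\le\Lambda_c.\tag{4}$$

So the joint capacity can never be beaten by more than a factor $c/((1-\varepsilon)k)$.

### 3.2 Arbitrary attacks

We compare $\Psi_k$ and $\Lambda_k$ with an explicit quantity $\Delta$. It involves two scales, $w$ for the fluctuations of the whole tally and $s$ for those that $k$ colluders can cause. For $x\in[0,c]$, put

$$w(x)=\sqrt{1+\min\{x,c-x\}},\qquad s(x)=\min\{\lfloor\sqrt k\rfloor,w(x)\},$$
$$\tau(x)=\int_0^x\frac{dy}{w(y)},\qquad t(x)=\int_0^x\frac{dy}{s(y)} .$$

Let $(f,F)$ be $(w,\tau)$ or $(s,t)$. Then $f^2$ is concave and 1-Lipschitz. So $f(x+\lambda(y-x))\ge\sqrt{1-\lambda}\,f(x)$ for $\lambda\in[0,1]$, and $|f'|\le F'/2$ almost everywhere. Integrating gives

$$|F(x)-F(y)|\le\frac{2|x-y|}{f(x)},\qquad |f(x)-f(y)|\le\frac{|F(x)-F(y)|}2.\tag{5}$$

Partition $\{0,\dots,c\}$ into *zones* $G_a=\{z:\lfloor\tau(z)\rfloor=a\}$, and separately into *cells* $B_b=\{z:b(z)=b\}$, where $b(x)=\lfloor t(x)\rfloor$. From (5), $f\ge1$ and $f(0)=f(c)=1$, we get the following facts.

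- The zone containing $z$ has $\asymp w(z)$ points, and the cell containing $z$ has $\asymp s(z)$ points.
- The cells $B_0,\dots,B_{b(c)}$ are nonempty, there are at least two, and each has at most $\lfloor\sqrt k\rfloor$ points.
- $|B_{b'}|\lesssim(1+|b-b'|)|B_b|$, and $|G_a|\lesssim(1+|a-\tau(x)|)w(x)$ for all $x$.

For $b<b(c)$, let $B_b^+=B_b\cup B_{b+1}$ and $z_b=\min B_b$. Define

$$E_b=\min_q\sum_{z\in B_b^+}d(\theta_z\|q),\qquad \Delta=\max_a\frac1{|G_a|}\sum_{b:\,z_b\in G_a}E_b .$$

Since $\boldsymbol\theta$ is not constant, $\Delta>0$.

**Lemma 2.** *There is a function $u$ on $\{0,\dots,c\}$, with $0\le u\lesssim\ln(2c)$, such that:*

*(i) $\Psi_D(\boldsymbol\pi)\le\mathbb E_{\boldsymbol\pi}u(Z)$ for all $\boldsymbol\pi$ and all $D$ of size $k$;*

*(ii) $\mathbb E_{\boldsymbol\pi}u(Z)\lesssim\Delta$ whenever $\boldsymbol\pi\in[0,\frac12]^c\cup[\frac12,1]^c$.*

*Consequently $\Psi_k\lesssim\Delta$ and $\Lambda_k\lesssim\Delta$.*

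*Proof.* Let $\alpha_b$ be the mean of $\boldsymbol\theta$ on $B_b$, and let $\gamma_b=\operatorname{hel}(\alpha_b,\alpha_{b+1})$. Apply the identity

$$\sum_{z\in B_b}d(\theta_z\|q)=\sum_{z\in B_b}d(\theta_z\|\alpha_b)+|B_b|\,d(\alpha_b\|q)$$

to both cells of $B_b^+$. With the triangle inequality for $\sqrt{\operatorname{hel}}$, it gives

$$\sum_{z\in B_b^+}d(\theta_z\|\alpha_{b(z)})\le E_b,\qquad |B_b|\gamma_b\lesssim E_b.\tag{6}$$

Smooth the two sequences by setting

$$q_b=\frac{\sum_{b'}4^{-|b-b'|}\alpha_{b'}}{\sum_{b'}4^{-|b-b'|}}\in(0,1),\qquad\Gamma_b=\sum_{b'}2^{-|b-b'|}\gamma_{b'} .$$

Write $j=|b-b'|$. The triangle and Cauchy–Schwarz inequalities give $\operatorname{hel}(\alpha_{b'},\alpha_b)\le j2^j\Gamma_b$. By convexity $\operatorname{hel}(\alpha_b,q_b)\le4\Gamma_b$, and so $\operatorname{hel}(\alpha_{b'},q_b)\le8\cdot4^j\Gamma_b$. Both likelihood ratios of $\alpha_{b'}$ to $q_b$ are at most $2\cdot4^j$. Hence $\chi^2(\alpha_{b'}\|q_b)\le48\cdot16^j\Gamma_b$.

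The variational formula for relative entropy, applied to the log-likelihood ratio of $\alpha$ to $q$, gives

$$d(\theta\|q)\le2d(\theta\|\alpha)+\ln(1+\chi^2(\alpha\|q)).$$

Therefore, for all $z$ and $b$,

$$d(\theta_z\|q_b)\le2d(\theta_z\|\alpha_{b(z)})+48\cdot16^{|b(z)-b|}\Gamma_b.\tag{7}$$

*Part (i).* Condition on $X_{\bar D}$. Let $\mu$ be the conditional mean of $Z$, and put $b=b(\mu)$ and $J=|b(Z)-b|$. The conditional variance of $Z$ is at most $\min\{k/4,\mu,c-\mu\}\le s(\mu)^2$. By (5), $J\le1+2|Z-\mu|/s(\mu)$. Thus $\mathbb EJ\le3$, and $\mathbb E16^J\lesssim1$ by Lemma 1(a). Moreover

$$\mathbb E\Gamma_{b(Z)}\ge\Gamma_b\,\mathbb E2^{-J}\ge\Gamma_b/8 .$$

Take $q=q_b$ in (1), apply (7), and average over $X_{\bar D}$. This proves (i) for

$$u(z)=2d(\theta_z\|\alpha_{b(z)})+A\,\Gamma_{b(z)}$$

with an absolute constant $A$. The bound on $u$ holds because $d(\theta_z\|\alpha_{b(z)})\le\ln|B_{b(z)}|$ and $\Gamma_b\le6$.

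*Part (ii).* Now let $\mu=\mathbb E_{\boldsymbol\pi}Z$. The variance of $Z$ lies between $\frac12\min\{\mu,c-\mu\}$ and $\min\{\mu,c-\mu\}$. Lemma 1(b) and (5) give

$$\mathbb P(Z=z)\lesssim\omega(z):=e^{-|\tau(z)-\tau(\mu)|/2}/w(\mu).$$

Since $\tau'\le t'$, we have $\omega(z)\lesssim e^{|b(z)-b|/2}\omega(z_b)$. Since $e^{1/2}<2$, it follows that

$$\sum_z2^{-|b(z)-b|}\omega(z)\lesssim|B_b|\,\omega(z_b).$$

Using (6) and then grouping the points $z_b$ by zone, we get

$$\mathbb E_{\boldsymbol\pi}u(Z)\lesssim\sum_b\omega(z_b)E_b\lesssim\Delta\sum_a(1+|a-\tau(\mu)|)\,e^{-|a-\tau(\mu)|/2}\lesssim\Delta .$$

The bound on $\Lambda_k$ follows directly from (i) and (ii). For $\Psi_k$, part (i) removes the maximum over $D$. Averaging over i.i.d. biases then makes $Z$ binomial, so (ii) applies. ∎

### 3.3 Common attacks

**Lemma 3.** *For minority voting and the coin-flip attack, $\Delta\asymp1$. For the interleaving attack, $\Delta\asymp1/c$. For the sine attack, $\Delta\lesssim k/c^2$. For threshold $\nu$,*

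$$\Delta\asymp\min\Big\{1,\sqrt{k/\min\{\nu,c+1-\nu\}}\Big\}.$$

*Proof.* Below, $s$ and $w$ are the local values of the two scales. A zone contains $O(w/s)$ of the points $z_b$, and $E_b\le|B_b^+|\ln2\lesssim s$. So always $\Delta\lesssim1$. Since $\{0,1\}\subseteq B_0^+$ and $|G_0|\lesssim1$, always

$$\Delta\gtrsim E_0\ge\tfrac12\operatorname{hel}(0,\theta_1)\ge\theta_1/2.$$

This settles minority voting and the coin-flip attack, and gives the lower bound for interleaving.

Let $x$ be the midpoint of $B_b^+$. For interleaving, take $q=x/c$ and use $d\le\chi^2$. This gives $E_b\lesssim s^3/(cw^2)$, and so $\Delta\lesssim1/c$.

For the sine attack, take $q=\sin^2(\pi x/2c)$. On $B_b^+$ we have $z\le2x$ and $c-z\le2(c-x)$, so both likelihood ratios are at most 4. Also $\operatorname{hel}(\theta_z,q)\le(\pi|z-x|/2c)^2$. Thus $E_b\lesssim s^3/c^2$ and $\Delta\lesssim k/c^2$.

For threshold $\nu$, $E_b$ vanishes unless $B_b^+$ contains $\nu-1$ and $\nu$. This happens for one or two values of $b$. Cells near $\nu$ have $\asymp s(\nu)$ points, and the two outermost cells have $O(1)$ points. So one of these intervals has $\gtrsim s(\nu)$ points on each side of the step, and it has $E_b\asymp s(\nu)$. Hence $\Delta\asymp s(\nu)/w(\nu)$. ∎

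For four of the five attacks in Theorem 2, the bound (4) gives the right constant.

**Lemma 4.** *For every attack, $\Lambda_c\le\ln2$. As $c\to\infty$, we have $\Lambda_c\le\ln(5/4)+o(1)$ for the coin-flip attack and $c\Lambda_c\le\beta+o(1)$ for the interleaving attack.*

*Proof.* The first bound holds because $Y$ is binary. For the other two, symmetry lets us take $Z\sim\mathrm{Bin}(c,p)$ with $p\le\frac12$.

Outside the event $Z=c$, which has probability at most $2^{-c}$, the coin-flip attack is a Z-channel with crossover probability $\frac12$. Its capacity is $\ln(5/4)$.

For interleaving, $cI(Z;Y)=\mathbb E[c\,d(Z/c\|p)]$. Pass to a subsequence on which $cp\to\lambda\in[0,\infty]$. If $\lambda<\infty$, write

$$cI(Z;Y)=\mathbb E\Big[Z\ln\frac Z{cp}\Big]+\mathbb E\Big[(c-Z)\ln\frac{c-Z}{c-cp}\Big].\tag{8}$$

The second term lies in $[0,p]$. The first tends to its Poisson counterpart, which is at most $\beta$.

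If $\lambda=\infty$, put $Q=(Z-cp)^2/(cp(1-p))$, so that $\mathbb EQ=1$ and $\mathbb EQ^2=O(1)$. The variable $c\,d(Z/c\|p)$ is at most $Q$, and by Taylor expansion it differs from $Q/2$ by $o(1)$ in probability. The limit is therefore $\frac12$, which is less than $\beta$. ∎

Since $\beta>\frac12$, the joint interleaving entry $2c^2$ quoted in Table 1 should read $c^2/\beta$. To our knowledge this correction already appears in the journal version of [13].

For majority voting, (4) is too weak by a factor of order $\sqrt{c/k}$.

**Lemma 5.** *For majority voting with $k\to\infty$ and $k/c\to0$, we have $\Psi_k\le(\kappa+o(1))\sqrt{k/(2\pi c)}$.*

*Proof.* Put $\sigma=\sqrt k/2$, so the target is $(\kappa+o(1))\sigma\sqrt{2/(\pi c)}$. Take any sequence of laws for the biases. By passing to subsequences, we may assume that the ratios below converge in $[0,\infty]$. Constants in this proof may depend on the subsequence.

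Let $\bar p=\mathbb E\pi_j$. Unless $\bar p\to\frac12$, the quantity $\mathbb E\max_D\Psi_D\le H(Y)$ is exponentially small in $c$. So assume $\bar p\to\frac12$, and put

$$M=\sum_j\pi_j,\qquad V=\sum_j\pi_j(1-\pi_j),\qquad\bar v=\mathbb EV.$$

Then $\operatorname{Var}M=c\bar p(1-\bar p)-\bar v$. Let $V_0=\lim\bar v/\sigma^2$. Set $\rho=\sigma$ if $V_0<\infty$ and $\rho=\sqrt{\bar v}$ otherwise, and let $\xi=(M-c/2)/\rho$.

*Step 1: we may assume $V=\bar v+o(\rho^2)$.* Condition on the symbols $X_1,\dots,X_c$, with $|Z-c\bar p|\le c^{2/3}$. The biases remain independent. The conditional mean of $V$ is $(1+O(c^{-1/3}))\bar v$, and its variance is at most its mean.

Call $\boldsymbol\pi$ atypical if $|V-\bar v|>\delta_c\rho^2$. If $\delta_c\to0$ slowly enough, this has conditional probability $o(1)$, uniformly over such symbols. The other values of $Z$ have total probability $e^{-\Omega(c^{1/3})}$. By Lemmas 2 and 3, atypical biases contribute at most

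$$\mathbb E[u(Z)\mathbf 1\{\text{atypical}\}]=o(\sigma/\sqrt c).$$

*Step 2: a bound that does not depend on $D$.* We claim that there is a continuous $G\ge0$ with $\int G=\kappa$ such that, uniformly over typical $\boldsymbol\pi$ and $|D|=k$,

$$\Psi_D(\boldsymbol\pi)\le\frac\sigma\rho\min\{G(\xi)+o(1),\ O(e^{-|\xi|})\}.\tag{9}$$

Given $\boldsymbol\pi$, let $S$ and $R$ be the tallies of $D$ and $\bar D$. Then $\operatorname{Var}S\le\sigma^2$, and

$$\Psi_D(\boldsymbol\pi)=\sum_x\mathbb P(R=x)\,h\big(\mathbb P(S>c/2-x)\big).\tag{10}$$

Suppose first that $V_0<\infty$. Put $G(x)=\mathbb Eh\big(\Phi(x+\sqrt{(V_0-1)_+}\,N_0)\big)$, with $N_0$ standard normal. Consider any sequence along which $\xi\to x$ and $\operatorname{Var}S/\sigma^2\to v_0$, so that $v_0\le\min\{1,V_0\}$.

If $V_0=x=0$, then $\Psi_D\le\ln2=G(0)$. Otherwise the central limit theorem gives

$$\Psi_D\to H\big(\mathbf 1\{x+N_1+N_2>0\}\mid N_2\big),$$

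where $N_1,N_2$ are independent centered normals of variances $v_0$ and $V_0-v_0$. Moving variance from $N_2$ to $N_1$ only increases this entropy. So it is largest at $v_0=\min\{1,V_0\}$, where it is at most $G(x)$. Also $\Psi_D\le h(\mathbb P(Z>c/2))=O(e^{-|\xi|})$, by Lemma 1(a) and $h(q)\le2\sqrt{\min\{q,1-q\}}$. This proves (9) in this case.

Suppose next that $V_0=\infty$. Then $\operatorname{Var}R\sim\rho^2$, and the local limit theorem for sums of independent bits gives, uniformly in $x$,

$$\rho\,\mathbb P(R=x)=\varphi((x-\mathbb ER)/\rho)+o(1).$$

By Lemma 1(b), the left side is also $O(e^{-|x-\mathbb ER|/\rho})$. By Lemma 1(a), $h(\mathbb P(S>y))\lesssim e^{-|y-\mathbb ES|/\sigma}$. The central limit theorem and dominated convergence then give

$$\sum_xh\big(\mathbb P(S>c/2-x)\big)\le(\kappa+o(1))\sigma.$$

Since $\sigma=o(\rho)$, inserting these estimates in (10) proves (9) with $G=\kappa\varphi$.

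*Step 3: averaging.* If $\bar v=o(c)$, then $\operatorname{Var}M\sim c/4$. By the Berry–Esseen theorem, $\xi$ lies in any interval of fixed length $\delta$ with probability at most

$$(1+o(1))\,\delta\rho\sqrt{2/(\pi c)}+O(c^{-1/2}).$$

The last term is negligible since $\rho\to\infty$. Summing (9) over such intervals and letting $\delta\to0$ gives the target.

If $\bar v/c$ has a positive limit, then $\rho\asymp\sqrt c$ and $G=\kappa\varphi$. The variable $(M-c\bar p)/\sqrt c$ is asymptotically normal with variance $\frac14-\lim\bar v/c\ge0$. So, up to $o(c^{-1/2})$, the quantity $\mathbb E\varphi(\xi)/\rho$ is a value of a normal density of variance $c/4$. Such a value is at most $\sqrt{2/(\pi c)}$, and (9) again gives the target. ∎

Proposition 1, inequality (4) and Lemmas 4 and 5 prove the lower bounds in Theorem 2.

## 4 Encoders and decoders

### 4.1 Active and passive users

The scheme has as parameters two biases $p,r$, a probability $\alpha$, and a nonempty set $\mathcal N\subseteq\{k,\dots,c\}$. Its length is $\ell=m^2$, divided into $m$ *runs* of $m$ positions.

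**Encoder.** Each user is independently *active* with probability $\alpha$, and *passive* otherwise. An active user receives independent symbols of bias $r$. A passive user receives one independent symbol of bias $p$ per run, repeated throughout that run.

**Decoder.** Let $D$ be a set of $N\in\mathcal N$ active users, and let $\boldsymbol v\in\{0,\dots,c-N\}^m$ be a guess for the passive tallies in the runs. Let $P_{\boldsymbol v}(\boldsymbol y\mid\boldsymbol x_D)$ be the probability of the output if $D$ is the set of active colluders and the guess is right. For $D'\subseteq D$, let $P_{\boldsymbol v}(\boldsymbol y\mid\boldsymbol x_{D\setminus D'})$ be its average over fresh active words for $D'$. Define the score

$$g_{\boldsymbol v}(D',D)=\ln\frac{P_{\boldsymbol v}(\boldsymbol y\mid\boldsymbol x_D)}{P_{\boldsymbol v}(\boldsymbol y\mid\boldsymbol x_{D\setminus D'})},$$

with value $-\infty$ if the numerator vanishes. Put $\eta=\ln n+m\ln(c+1)+m$. All members of $D$ are accused if some $\boldsymbol v$ gives $g_{\boldsymbol v}(D',D)>|D'|\eta$ for every nonempty $D'\subseteq D$. For $\mathcal N=\{1\}$ this decoder is simple.

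We need one standard inequality. Under the law defining $I_N(p,r)$, for $j\le N$,

$$I(X_1,\dots,X_j;Y\mid X_{j+1},\dots,X_c)\ge\frac jN\,I_N(p,r).\tag{11}$$

Indeed, the left side equals $\sum_{i\le j}I(X_i;Y,X_{i+1},\dots,X_c)$. By symmetry among the first $N$ symbols, these terms do not increase for $i\le N$.

**Proposition 2.** *If $j\ge1$ and $\mathbb P(\mathrm{Bin}(c,\alpha)\notin\mathcal N)^j<\varepsilon$, then*

$$L_{k,\varepsilon}\le j\max_{N\in\mathcal N}\frac N{I_N(p,r)} .$$

*The scheme accuses an innocent user with probability $o(1)$ as $n\to\infty$, whatever attack is actually used.*

*Proof.* We may assume that the maximum is finite. Take any $L$ larger than it, and put $m=\lceil\sqrt{L\ln n}\rceil$, so that $\eta/\ell\to1/L$. Condition on the coalition and on who is active.

Suppose $D'=D\setminus\mathcal C$ is nonempty. The words of $D'$ are independent of $\boldsymbol Y$ and of the colluders' words, so $\mathbb Ee^{g_{\boldsymbol v}(D',D)}\le1$. By Markov's inequality and a union bound, an innocent user is accused with probability at most

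$$2^c(c+1)^m\sum_{i\ge1}n^ie^{-i\eta}\le2^c\sum_{i\ge1}e^{-im}\to0 .$$

Now let $D$ be the set of active colluders, suppose $N=|D|\in\mathcal N$, and let $\boldsymbol v$ be the true passive tallies. Each score $g_{\boldsymbol v}(D',D)$ is a sum of $m$ i.i.d. contributions, one per run. Each contribution is almost surely $O(m)$, with a constant independent of $n$. So $g_{\boldsymbol v}(D',D)/\ell$ converges in probability to its mean. By (11), this mean is at least $|D'|I_N(p,r)/N>|D'|/L$. Hence $D$ is accused with probability $1-o(1)$.

Finally, concatenate $j$ independent copies of the scheme, and accuse everyone accused by some copy. ∎

### 4.2 Arbitrary attacks

The number of active colluders is random, so one choice of biases must work for a range of values of $N$.

**Lemma 6.** *(a) There is a $p$ with $I_c(p,p)\gtrsim\Delta$.*

*(b) Suppose $100k\le c$ and $N_0\in\{k,9k\}$. There is a pair $(p,r)\in[0,\frac12]^2\cup[\frac12,1]^2$ such that $I_N(p,r)\gtrsim\Delta$ for all $N\ge k$ with $|N-N_0|\le2\sqrt{N_0}$.*

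*Proof.* Take a zone attaining $\Delta$ and a point $x$ in it, and write $w=w(x)$ and $s=s(x)$. We use only the following properties of the intervals $B_b^+$ with $z_b$ in this zone.

- They satisfy $\sum_bE_b\asymp w\Delta$, and each point lies in at most two of them.
- Each has $O(s)$ points, and at most $2\lfloor\sqrt k\rfloor\le k+1$ points.
- Their points satisfy $|\tau(z)-\tau(x)|<3$. Hence $|z-x|\lesssim w$ and $|z-x|\le3\sqrt{1+c/2}$.

The distance bounds and the other properties survive exchanging the symbols 0 and 1, so we may assume $x\le c/2$. Put $x'=\max\{x,\frac12\}$. Then $x'\asymp w^2$ and $\min\{k,x'\}\asymp s^2$.

(a) Take $p=x'/c$. By Lemma 1(c), $\mathbb P(Z=z)\gtrsim1/w$ on all the intervals. By (1), $I_c(p,p)\gtrsim w^{-1}\sum_bE_b\asymp\Delta$.

(b) Take

$$r=\min\Big\{\frac12,\frac{x'}{2N_0}\Big\},\qquad p=\frac{x'-N_0r}{c-N_0}.$$

Then $0<p\le r\le\frac12$. Let $S\sim\mathrm{Bin}(N,r)$ and $R\sim\mathrm{Bin}(c-N,p)$. We have $k\le N\le15k$ and $|N-N_0|r\le2\sqrt{N_0r}\lesssim s$. Therefore

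$$\mathbb ES\asymp s^2,\qquad\mathbb ER\asymp w^2,\qquad\mathbb ES+\mathbb ER=x'+O(s),\qquad\mathbb ES\le x'/2+O(s).$$

Fix one of the intervals, say $[z',z'+e]$, where $e\le k$ and $e\lesssim s$. Put

$$y_0=\min\{\lfloor\mathbb ES\rfloor,\ N-e,\ z'\}\ge0.$$

Since $z'\ge x'-O(\sqrt{x'})\ge x'/2-O(1)$, we have $y_0=\mathbb ES-O(s)$. There are $\gtrsim s$ nonnegative integers $y\in[y_0-s,y_0]$: either $y_0\ge s$, or $s$ is bounded and $y_0$ itself suffices.

For each such $y$, call $v=z'-y$ *good* for the interval. A good $v$ satisfies $0\le v\le0.85c\le c-N$ and $v=\mathbb ER+O(w)$. The shifted interval $[y,y+e]$ lies in $[0,N]$, within $O(s)$ of $\mathbb ES$. So Lemma 1(c) gives $\mathbb P(R=v)\gtrsim1/w$, and $\mathbb P(S=z-v)\gtrsim1/s$ for all $z$ in the interval. By (1),

$$I_N(p,r)=\sum_v\mathbb P(R=v)\min_q\sum_z\mathbb P(S=z-v)\,d(\theta_z\|q)\gtrsim\frac1{ws}\sum_b\sum_{v\text{ good for }B_b^+}E_b\gtrsim\Delta.\qquad∎$$

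*Proof of Theorem 1 and Corollary 1.* Suppose $100k>c$. Lemma 6(a) and (11) give $\Lambda_k\gtrsim\Delta$. Proposition 2 with $\alpha=1$ and $\mathcal N=\{c\}$ gives $L_{k,\varepsilon}\lesssim c/\Delta\lesssim k/\Delta$.

Suppose $100k\le c$. Lemma 6(b) with $N=N_0=k$ gives $\Lambda_k\gtrsim\Delta$. For the scheme, take $N_0=9k$, $\alpha=9k/c$ and $\mathcal N=\{N:|N-9k|\le6\sqrt k\}$. By Chebyshev's inequality, $\mathrm{Bin}(c,\alpha)$ misses $\mathcal N$ with probability at most $\frac14$. Proposition 2 gives $L_{k,\varepsilon}\lesssim\ln(2/\varepsilon)\,k/\Delta$.

In both cases Lemma 2 now shows that $\Lambda_k\asymp\Delta$ and $\Psi_k\lesssim\Lambda_k$. This yields the upper bound, and Proposition 1 yields the lower bound.

For a simple decoder when $k=1$, take $\alpha=1/c$, $\mathcal N=\{1\}$, and biases attaining $\Lambda_1$. Exactly one colluder is active with probability at least $1/\mathrm e$, so $O(\ln(2/\varepsilon))$ copies suffice.

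Corollary 1 follows from $\Lambda_k\asymp\Delta$ and Lemma 3. ∎

### 4.3 Common attacks

*Proof of the upper bounds in Theorem 2.* Take $\alpha=(k+k^{2/3})/c$ and $\mathcal N=\{N:k\le N\le k+2k^{2/3}\}$. The number of active colluders lies in $\mathcal N$ with probability tending to 1, so one copy of the scheme suffices. It remains to choose biases with $I_N(p,r)\ge(1-o(1))k/L^*$ throughout $\mathcal N$.

For the four attacks other than majority voting, take $p=0$ and $r=\lambda/k$. The tally is $\mathrm{Bin}(N,\lambda/k)$. It is eventually always below $c/2$, and it converges to $\mathrm{Poisson}(\lambda)$.

- For the all-1 attack and minority voting, $\lambda=\ln2$ gives $I_N\to\ln2$.
- For the coin-flip attack, $\lambda=\ln(5/3)$ gives $I_N\to h(\frac15)-\frac25\ln2=\ln(5/4)$.
- For interleaving, splitting as in (8) gives $cI_N\ge\mathbb E[Z\ln(Z/\mathbb EZ)]$. The limit of the right side can be made arbitrarily close to $\beta$ by the choice of $\lambda$.

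For majority voting, take $p=r=\frac12$ and put $\sigma=\sqrt k/2$. Then $I_N$ is given by (10) with $S\sim\mathrm{Bin}(N,\frac12)$ and $R\sim\mathrm{Bin}(c-N,\frac12)$. Fix $K$ and keep only the terms with $|x-\mathbb ER|\le K\sigma$. Since $\sigma=o(\sqrt c)$, these have $\mathbb P(R=x)\sim\sqrt{2/(\pi c)}$. The central limit theorem for $S$ gives

$$I_N\ge(1-o(1))\,\sigma\sqrt{\frac2{\pi c}}\int_{-K}^Kh(\Phi(x))\,dx .$$

Letting $K\to\infty$ gives $I_N\ge(\kappa-o(1))\sqrt{k/(2\pi c)}$, as required. ∎

## 5 Discussion

**Size of the improvement.** At fixed error, catching $k$ colluders is cheaper than the joint capacity suggests by a factor of order $c\Lambda_k/(k\Lambda_c)$. This factor is $O(c/k)$ for every attack, and four of the five attacks of [12] attain that order. For majority voting it is only of order $\sqrt{c/k}$. In our scheme this is because the active colluders affect the output only in runs where the passive ones are nearly tied.

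**The strongest attack.** Interleaving is asymptotically the strongest attack in the usual capacity game [11]. When the attack is known and $k=o(c)$, it is far from the strongest: it costs order $ck\ln n$, while the sine attack still forces order at least $c^2\ln n$.

**Symmetry.** The lower bounds also apply to any class of attacks containing $\boldsymbol\theta$. The guarantee that colluders are caught does need symmetry, since pirates free to treat their members differently could ignore the active ones. The constructions are therefore best suited to settings such as group testing, where the channel is fixed by nature. Innocent users remain protected under every attack.

**Open problems.** Theorem 1 does not determine the dependence on $\varepsilon$. Error $c^{-10}$, for instance, costs at most an extra factor $O(\ln c)$, and we do not know the true cost for majority voting. Our bounds also take $n\to\infty$ first, and do not cover coalitions that grow polynomially with $n$. Finally, leading constants for fixed $k$ and the extension to larger alphabets remain to be found.
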